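# Fisher-Masked Sharpness Certifies Generalization of Shallow Token Networks after Activation Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher-masked sharpness-aware minimization (FSAM) perturbs only the parameters with the largest Fisher information. It has been reported to generalize better than dense SAM on language tasks, but the guarantees given with it do not depend on the mask. We prove that the mask can turn sharpness into a certificate of generalization.

We study two-layer ReLU networks on a fixed number $L$ of tokens from a vocabulary of size $V$. The training objective is the per-example min–max loss, and activations are clipped at a training percentile before testing. For every input distribution of bounded total correlation, $O(V)$ examples suffice to bound the test error by the training error plus half the masked sharpness, up to any fixed accuracy. The bound holds for all weights and widths and contains no weight norm.

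Suppose also that the input entropy is within a constant of its maximum. Then, for wide networks, a small constant mask density and radius, and $V\ll n\ll V^2$ examples, every near-minimizer of the FSAM objective almost fits the noisy labels. After clipping, it predicts almost as well as the best network of a given bounded variation. In contrast, sufficiently wide dense SAM has near-minimizers that learn nothing from $o(V^L)$ examples, at every radius.

The proof uses the regularity lemma. A Behrend-type construction shows that without a distributional assumption the bound can fail for $L=2$ with $V^{2-o(1)}$ examples. Our results concern objectives, not training trajectories.

## 1 Introduction

A language model can fit its training set either by learning features shared among examples or by storing the examples separately. **Sharpness-aware minimization** (SAM; Foret et al., 2021) is meant to favor the first kind of solution by requiring a small loss throughout a neighborhood of the weights. However, Wen et al. (2023b) showed that a ReLU network with one neuron per example can be as flat as any interpolating network.

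Zhong et al. (2022) restricted the perturbation to the 10% of parameters with the largest Fisher information. Their method, FSAM, outperformed SAM on language tasks, especially with little data. Their theory does not explain this gain: the convergence bound is the same for every mask, and the generalization bound concerns dense perturbations. The gain is also counterintuitive, since masking weakens the adversary. This leaves the question of *whether robustness along a few high-Fisher coordinates can select for generalization when robustness along all coordinates does not*.

We answer this question for a two-layer neural $n$-gram model with a scalar output. The explanation lies in the discreteness of the input. We show that a neuron that fires rarely must depend on a small set of trigger tokens. The Fisher mask therefore charges rare activations in full. A neuron shared across the vocabulary spreads its Fisher information over many embedding entries, and the mask charges only a small fraction of it. Thus ***the mask makes shared features cheap while memorization stays expensive.*** Dense SAM gives no such discount.

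Our contributions are the following, all for a fixed context length and for networks evaluated after percentile clipping.

1. Under bounded total correlation, masked sharpness bounds the test error of *every* network once the sample size is linear in $V$ (Theorem 1).
2. Under bounded entropy deficiency, wide near-minimizers of FSAM with small constant mask density and radius satisfy an oracle inequality with leading constant one. Arbitrary label noise is allowed when $V\ll n\ll V^2$ (Theorem 2). Dense SAM fails in the same setting (Theorem 3).
3. Some assumption on the inputs is necessary, and Theorem 1 implies the Ruzsa–Szemerédi induced matching theorem (Theorem 4).

## 2 Related Work

**SAM and its sparse variants.** Fisher masks were introduced into SAM by Mi et al. (2022) and Zhong et al. (2022). Du et al. (2022) use random masks, and Müller et al. (2023) perturb only normalization layers. In these works the advantage of masking over dense SAM is empirical. For dense SAM, Andriushchenko and Flammarion (2022) analyze diagonal linear networks. Wen et al. (2023a) show that with batch size one and small radius it minimizes the Hessian trace.

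**Flatness and generalization.** Flat minima provably generalize in low-rank recovery (Ding et al., 2024) and in bias-free two-layer networks on suitable dense inputs (Wu and Su, 2023; Wen et al., 2023b). Vardhan et al. (2026) treat Gaussian multi-index data with vanishing label noise. Liang et al. (2025) obtain bounds that depend on the half-space depth of the data, and they exhibit flat memorizers when the data lie on a sphere. One-hot token sequences lie on a sphere, and a bias can be absorbed into their embeddings. Our setting is therefore one where the known results for dense sharpness are negative.

**Borrowed ideas.** Theorem 3(a), and our comparison of $|a|h$ with $a^2+h^2$, adapt the argument of Wen et al. (2023b). Liang et al. (2025) distinguish neurons by how often they fire. Percentile clipping is standard in quantization (Wu et al., 2020). Lemma 1 adapts the proof of the induced matching theorem (Ruzsa and Szemerédi, 1978), using weak hypergraph regularity (Szemerédi, 1978; Chung, 1991). Our counterexample uses the spheres of Behrend (1946). Neurons triggered by a few tokens were observed in large language models by Voita et al. (2023).

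This work differs from the positive results above in three ways: 1) *the sharpness measure*: the Fisher selection rule is essential to the proof; 2) *the data*: inputs are discrete and satisfy only an information bound; 3) *the labels*: they may carry a constant amount of arbitrary noise.

## 3 Methodology

We first define the model and the masked objective, then describe the clipping step, and finally state the generalization bound.

### 3.1 Sharpness-Aware Minimization with Fisher Mask

**Preliminary.** An example is a pair $(x,y)$ with $x\in[V]^L$, $L\ge2$, and $y\in[-1,1]$. The sample $S$ consists of $n$ independent examples with law $P$. We also write $P$ for the law of $x$, and $P_t$ for the law of $x_t$. Sample frequencies, means and root mean squares are denoted by $P_S$, $\mathbb E_S$ and $\|\cdot\|_S$. The test and training errors of a predictor $g$ are
$$R(g)=\mathbb E|g(x)-y|,\qquad R_S(g)=\mathbb E_S|g(x)-y|.$$

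A *score* is a function $z(x)=\sum_{t=1}^L u(t,x_t)$, and a *threshold set* is a set $\{x:z(x)>0\}$. Scores are closed under adding constants, so no separate bias parameter is needed. A network of width $m$ is
$$f_w(x)=\sum_{j=1}^m a_jh_j(x),\qquad h_j=\max(z_j,0),\qquad z_j(x)=\sum_{t=1}^Lu_j(t,x_t).$$
Its weight vector $w=(a_j,u_j)_{j\le m}$ has $d=m(LV+1)$ coordinates.

**Fisher mask.** Under a unit-variance Gaussian likelihood, the diagonal Fisher information of coordinate $c$ is $F(c)=\mathbb E_S(\partial_cf_w)^2$. With the convention $\mathrm{ReLU}'(0)=0$,
$$F(a_j)=\mathbb E_Sh_j^2,\qquad F(u_j(t,v))=a_j^2\,P_S(z_j>0,\ x_t=v).\tag{1}$$
Fix a mask density $\alpha\in(0,1]$, so that the sparse ratio of Zhong et al. is $1-\alpha$. The mask $M(w)$ consists of the $k=\lceil\alpha d\rceil$ coordinates with the largest $F$, with ties broken arbitrarily. The *masked sharpness* is
$$\Phi(w)=\sum_{c\in M(w)}F(c).$$

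**Objective.** The FSAM objective with radius $\rho>0$ and batch size one is $J(w)=\frac1n\sum_iJ_i(w)$, where
$$J_i(w)=\max\big\{(f_{w'}(x_i)-y_i)^2:\ \|w'-w\|_2\le\rho,\ \ w'=w\text{ outside }M(w)\big\}.\tag{2}$$
The case $\alpha=1$ is dense SAM.

### 3.2 Activation Clipping

Before testing, we cap each neuron at a high percentile of its training activations.

> **Algorithm 1: Clipping at level $p\in(0,1)$.**
> 1. For each $j$, let $\tau_j$ be the $\lceil pn\rceil$-th largest of $h_j(x_1),\dots,h_j(x_n)$.
> 2. Set $\tilde f_w=\sum_ja_j\min(h_j,\tau_j)$.
> 3. Return $\bar f_w$, the truncation of $\tilde f_w$ to $[-1,1]$.

The procedure uses no labels and no retraining. Section 6.3 explains why some such step is needed.

### 3.3 Theoretical Analysis

Complete proofs of all theorems are in Appendix A.1.

**Assumption 1** (Bounded total correlation). $\mathrm{KL}(P\,\|\,P_1\otimes\cdots\otimes P_L)\le H$.

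For $L=2$ this bounds the mutual information between the two tokens. Token frequencies and labels are unrestricted. A mixture of $r$ product distributions satisfies the assumption with $H=L\log r$. This includes hidden Markov models with a bounded number of states.

**Theorem 1.** *Fix $L$, $H$, $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. For every sufficiently small $p>0$ there is a constant $C=C(L,H,\alpha,\varepsilon,p)$ with the following property. Suppose Assumption 1 holds, $V\ge C$, and $n\ge C(V+\log(1/\delta))$. Then with probability at least $1-\delta$, simultaneously for all widths $m$, all weights $w$ and all $\rho>0$,*
$$R(\bar f_w)\ \le\ R_S(f_w)+\min\Big\{\frac{\Phi(w)}2,\ \ \frac{J(w)}{2\rho^2}+\frac{\rho^2}2\Big\}+\varepsilon.\tag{3}$$

Here and below, "sufficiently small" depends only on the constants already fixed, and never on $V$, $n$, $m$ or $P$.

The proof splits each neuron at its cap. The part below the cap is supported by many examples and obeys a standard uniform convergence bound. The part above the cap lives on a threshold set of small probability. Lemma 1 shows that, outside one exceptional set of inputs common to all neurons, every such set is covered by a few tokens. The corresponding embedding entries of all neurons fit within the budget $k$ together. Since the Fisher mask maximizes total Fisher information under that budget, it pays for everything that clipping removes.

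## 4 Learning Setup

To compare the two objectives, we need a setting in which the right side of (3) can be made small.

**Assumption 2** (Bounded entropy deficiency). The entropy of $x$ is at least $L\log V-H$. Equivalently, $\mathrm{KL}(P\,\|\,\mathrm{Unif}([V]^L))\le H$.

This divergence is the total correlation plus $\sum_t\mathrm{KL}(P_t\|\mathrm{Unif})$, so Assumption 2 implies Assumption 1. It allows power-law token frequencies with any fixed exponent below one.

**Tasks.** Let $\mathcal G_B$ be the class of networks $g=\sum_jb_jh_j$, of any width, with $\sum_j|b_j|\max_xh_j(x)\le B$. Put $R_B^*=\inf_{g\in\mathcal G_B}R(g)$.

For example, suppose that at each position the tokens fall into $r$ unknown classes. The indicator of a product set is a single ReLU unit, so every $[-1,1]$-valued function of the classes lies in $\mathcal G_{r^L}$. This includes parities of hidden token attributes.

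**Solutions.** An *$\varepsilon$-minimizer* is a weight vector $w$ with $J(w)\le\inf J+\varepsilon\rho^2$, where the infimum is over networks of the same width.

## 5 Main Results

**FSAM fits the noise and is still nearly optimal after clipping.**

**Theorem 2.** *Fix $L$, $H$, $B$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for all $\alpha,\rho\in(0,c]$ and all sufficiently small $p$, the following holds with a constant $C=C(L,H,B,\varepsilon,\alpha,\rho,p)$. Suppose Assumption 2 holds and*
$$V\ge C,\qquad CV\le n\le V^2/C,\qquad m\ge Cn.$$
*Then with probability at least $1-\varepsilon$, every $\varepsilon$-minimizer satisfies*
$$R_S(f_w)\le2\rho\qquad\text{and}\qquad R(\bar f_w)\le R_B^*+\varepsilon.$$
*If $y=g(x)$ almost surely for some $g\in\mathcal G_B$, the upper bound on $n$ is not needed.*

For labels $\pm1$ and $|g|\le1$ we have $R(g)=1-\mathbb E[yg(x)]$. Hence, if the Bayes classifier lies in $\mathcal G_B$, the classification error of $\operatorname{sign}\bar f_w$ is within $\varepsilon$ of the Bayes error.

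The linear dependence on $V$ is optimal. Take $x$ uniform and $y=\chi(x_1)$ for a random $\chi:[V]\to\{\pm1\}$. With $n\le V/2$, at least half of the first tokens are unseen, so every learner has expected error at least $1/2$.

**Dense SAM does not have this property.**

**Theorem 3.** *Let $\alpha=1$, $\rho>0$ and $\varepsilon\in(0,1)$. Suppose Assumption 2 holds and $y\in\{\pm1\}$.*

*(a) For every sample and all sufficiently large $m$, there is an $\varepsilon$-minimizer whose hidden units all vanish on every unseen input. If $n\le V^L/C$ for a suitable $C=C(H,\varepsilon)$, its test error is at least $1-\varepsilon$, with or without clipping.*

*(b) Suppose each label has conditional probability at least $\beta>0$ at every input. For every $p$ there is $C=C(L,H,\beta,\rho,\varepsilon,p)$ such that, if $CV\le n\le V^L/C$ and $m\ge n$, then with probability at least $1-\varepsilon$ every $\varepsilon$-minimizer satisfies*
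$$R(\bar f_w)\ge1-\frac{5L^{1/4}\rho+\varepsilon}{\beta}.$$

The zero predictor has error $1$. On noiseless binary tasks in $\mathcal G_B$, therefore, $O(V)$ examples make all wide FSAM near-minimizers generalize, while the same guarantee for SAM requires $\Omega(V^L)$. When such labels are flipped with probability $\beta$, the separation applies to *all* near-minimizers. With the same data, width, small radius and clipping level, the error is close to $2\beta$ for FSAM and close to $1$ for SAM.

## 6 Analysis and Discussion

### 6.1 Parameter Analysis

**The coefficient.** The coefficient $1/2$ of $J/\rho^2$ in (3) cannot be lowered uniformly in $\alpha$. For independent fair labels, every predictor has error at least $1$. Yet for small $\alpha$ and $\rho$, the proof of Theorem 2 gives networks with $R_S\le2\rho$ and $J/(2\rho^2)\le1+\varepsilon$.

**The mask density.** The default $\alpha=0.1$ of Zhong et al. already gives a separation. Let $L=2$, let $x$ be uniform, and let $y=\chi_1(x_1)\chi_2(x_2)$ with balanced signs $\chi_t$. For large $V$, $n/V$ and $m$, with high probability all $\varepsilon$-minimizers have clipped error at most $2\sqrt\alpha+O(\rho+\varepsilon)$ (Appendix A.2). At $\alpha=0.1$ the main term is below $0.64$, whereas Theorem 3(a) gives $1-\varepsilon$ for SAM.

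**The constant.** In general our $C$ is of tower type. For mixtures of $r$ product distributions and fixed $L$, both $1/p$ and $C$ in Theorem 1 can be taken polynomial in $r/(\alpha\varepsilon)$ (Appendix A.2).

### 6.2 Other Masks and Batch Sizes

Sparsity alone does not produce the effect. Suppose each coordinate enters the mask independently with probability $\alpha$, and the objective is averaged over the mask. The proof of Theorem 3(a) then applies unchanged.

Let $J^{(b)}$ be the expected objective when a uniformly drawn batch of $b$ examples shares one perturbation. The adversary can attack any single member of the batch, so $J/b\le J^{(b)}\le J$. Theorem 1 therefore holds with $bJ^{(b)}$ in place of $J$.

### 6.3 Is Clipping Needed?

A unit can be strongly negative on the whole sample and positive on one unseen input. Such a unit has zero Fisher information and does not affect any perturbed training output. In Lemma 3 below, $V^L$ units can be reserved for this purpose at a cost that vanishes as $m\to\infty$. The resulting networks obey essentially the same bound on $J$ but take arbitrary values off the sample. So (3) is false for the unmodified network.

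### 6.4 Can the Assumption on the Inputs Be Dropped?

It cannot. Call $E\subseteq[N]^2$ an *$(N,T,c)$-system* if it is a disjoint union of $T$ matchings of a common size at least $cN$, each of which is the intersection of $E$ with a threshold set.

**Theorem 4.** *There are absolute constants $\gamma_1,\gamma_2>0$ with the following property. Given an $(N,T,c)$-system, let $L=2$, $\rho=1/8$ and $\alpha\le\gamma_1c$, and let $V\ge1/\alpha$ be a multiple of $N$. There is a distribution with independent fair labels that satisfies Assumption 2 with $H=\log(N/(cT))$ and for which, at $n=\lfloor\gamma_2cTV\rfloor$, with probability at least $1/2$ some network has*
$$R_S(f_w)+\frac{J(w)}{2\rho^2}+\frac{\rho^2}2\le\frac18.$$
*Consequently, the constant of Theorem 1 for these $L,H,\alpha$ and $\varepsilon=1/2$ is at least $\gamma_2cT$.*

Appendix A.2 constructs systems with $c=1/e$ and $T=N^{1-o(1)}$. For $\alpha\le\gamma_1/e$ they have two consequences. Without Assumption 1, the bound (3) can fail at $n=V^{2-o(1)}$, whatever post-processing is used. With Assumption 1, the constant must be at least $\exp(\Omega(H^2/\log H))$, which is superpolynomial in $e^H$.

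Theorem 4 also explains the role of regularity. An induced matching is the intersection of $E$ with a product set, and product sets are threshold sets. If $E$ is a disjoint union of $T\ge cN$ induced matchings of size $\lceil cN\rceil$, then $H\le2\log(1/c)$. Theorems 1 and 4 then bound $T$, and hence $N$, in terms of $c$. This is the induced matching theorem of Ruzsa and Szemerédi, so any proof of Theorem 1 also proves that theorem.

## 7 Conclusion

In two-layer ReLU networks on short token sequences, a Fisher mask changes which solutions are preferred. Under bounded total correlation, masked sharpness certifies the test error of the clipped network from linearly many examples. Under bounded entropy deficiency, and in the regime of Theorem 2, minimizing the masked objective separates shared structure from memorized noise. Minimizing the dense objective does not.

## Limitations

We solve the inner maximization exactly and use the model Fisher information at the current weights. The implementation of Zhong et al. uses one ascent step normalized by the full gradient, together with a periodically refreshed empirical Fisher estimate. Theorem 1 applies to any weights that it outputs, but we do not prove that it reaches a near-minimizer of (2).

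The model has one hidden layer, a fixed context length and no separately perturbed hidden bias. We make no claim about Transformers. Assumption 2 with constant $H$ excludes Zipf exponents of one or more, although Theorem 1 allows them. Theorem 3(b) concerns absolute error and does not exclude useful information in the sign of a nearly zero output. Finally, our general constants are too large for numerical use.

## A Appendix

### A.1 Missing Proof

We use two standard facts.

**Uniform convergence.** Threshold sets are homogeneous half-spaces in the one-hot encoding, so their VC dimension is at most $LV$. Their Rademacher complexity is therefore $O(\sqrt{LV/n})$ (Vershynin, 2018, §8.3). Symmetrization, contraction (Ledoux and Talagrand, 1991) and bounded differences give the following.

Fix $\Lambda>0$ and $G\subseteq[V]^L$, and put $\Delta=c_0\sqrt{(LV+\log(1/\delta))/n}$ for a suitable absolute constant $c_0$. With probability at least $1-\delta$:

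- **(U1)** $|P-P_S|\le\Delta$ on $G$, on every threshold set $A$, and on all events $\{x\in A,\,y=1\}$ and $\{x\in A,\,y=-1\}$.
- **(U2)** $R(g)\le R_S(g)+(1+\Lambda)\Delta$ whenever $g$ is the truncation to $[-1,1]$ of $\sum_lb_l\mathbf 1_{A_l}$, with threshold sets $A_l$ and $\sum_l|b_l|\le\Lambda$.

**Density truncation.** For any distribution $\nu$, we have $\mathbb E_P(\log(\nu/P))_+\le\mathbb E_P[\nu/P]\le1$. Markov's inequality then gives, for $K>1$,
$$P\{x:P(x)>K\nu(x)\}\le\frac{\mathrm{KL}(P\|\nu)+1}{\log K}.\tag{4}$$
Suppose Assumption 2 holds and $n\le V^L/C$. Taking $\nu$ uniform and $K=\sqrt C$ shows that any $n$ inputs have total probability at most
$$\psi(C)=\frac{2(H+1)}{\log C}+\frac1{\sqrt C}.\tag{5}$$
Call an example *repeated* if another example has the same input. By (5), the expected fraction of repeated examples is at most $\psi(C)$, which tends to zero as $C\to\infty$.

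**Lemma 1** (Rare threshold sets have few triggers). *For all $L,H$ and $\eta\in(0,1)$ there is $p_1>0$ such that, under Assumption 1, some set $G$ with $P(G)\ge1-\eta$ has the following property. For every threshold set $A$ with $P(A)<p_1$, there is $Q\subseteq[L]\times[V]$ with $|Q|\le\eta LV$ such that every $x\in A\cap G$ has $(t,x_t)\in Q$ for some $t$.*

*Proof.* **Step 1: a bounded density.** Let $\nu_t=(P_t+\mathrm{Unif})/2$ and $\nu=\bigotimes_t\nu_t$. Then $\mathrm{KL}(P\|\nu)\le H+L$. Put $K=\exp(2(H+L+1)/\eta)$. Define $W(x)=P(x)/(K\nu(x))$ when this ratio is at most one, and $W(x)=0$ otherwise. Then $P\ge KW\nu$ pointwise, and $K\int W\,d\nu\ge1-\eta/2$ by (4). Put $\gamma=\eta/(8K)$.

**Step 2: regularity.** Given a partition of $[V]$ at each position, call a product $Z=\prod_tZ_t$ of parts a *cell*. Write $W_Z$ for the $\nu$-average of $W$ on $Z$. A cell is *regular* if $|W_{Z'}-W_Z|\le\gamma$ for every product $Z'=\prod_tZ'_t\subseteq Z$ with $\nu_t(Z'_t)\ge\gamma\nu_t(Z_t)$ for all $t$.

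Start with the trivial partitions. While the irregular cells have total $\nu$-measure above $\gamma$, choose a violating product $Z'$ in each of them, and refine the partitions by the sides of all these products. Each $Z'$ becomes a union of new cells. By Jensen's inequality, $\sum_Z\nu(Z)W_Z^2$ increases by at least $\gamma^2\sum\nu(Z')\ge\gamma^{L+3}$.

This sum lies in $[0,1]$, so the process stops within $\gamma^{-L-3}$ rounds. One round turns at most $N$ parts per position into at most $N2^{N^{L-1}}$. The final partitions therefore have at most $N_0=N_0(\gamma,L)$ parts each.

Let $G$ be the union of the regular cells with $\nu(Z)\ge\gamma N_0^{-L}$ and $W_Z\ge2\gamma$. The integral of $W$ over the other cells is at most $\gamma+\gamma+2\gamma$. Hence $P(G)\ge1-\eta/2-4K\gamma=1-\eta$. Set $p_1=\gamma^{L+2}N_0^{-L}$.

**Step 3: the triggers.** Let $A=\{\sum_tu(t,x_t)>0\}$ with $P(A)<p_1$. For a token $v$ in the part $Z_t$, define
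$$U(t,v)=\{v'\in Z_t:u(t,v')\ge u(t,v)\}.$$
Put $(t,v)$ in $Q$ when $\nu_t(U(t,v))<\gamma\nu_t(Z_t)$.

The selected tokens of a part all lie in $U(t,v)$, where $v$ is a selected token of that part with the smallest value of $u$. So the selected tokens at position $t$ have total $\nu_t$-measure at most $\gamma$. Every token has measure at least $1/(2V)$, and therefore $|Q|\le2\gamma LV\le\eta LV$.

Suppose some $x\in A\cap G$ has no $(t,x_t)$ in $Q$. The product $Z'=\prod_tU(t,x_t)$ lies in $A$, because each of its points has score at least that of $x$. Regularity of the cell containing $x$ gives $W_{Z'}\ge\gamma$, and $\nu(Z')\ge\gamma^{L+1}N_0^{-L}$. Thus $P(A)\ge K\nu(Z')W_{Z'}\ge p_1$, a contradiction. ∎

**Lemma 2** (Lower bounds on the objective). *For every $w$ and $\rho>0$:*

*(a) $\Phi(w)\le4J(w)/\rho^2$.*

*(b) Fix an example $i$ and an integer $\ell\ge1$. Let $I$ be a set of units $j$ for which $a_j$ and at least $\ell$ of the entries $u_j(t,x_{i,t})$ lie in $M(w)$. Then $D=\sum_{j\in I}|a_j|h_j(x_i)$ satisfies*
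$$J_i\ge2\sqrt\ell\,\rho^2D-\ell\rho^4.$$

*Proof.* If two admissible perturbations give outputs at $x_i$ that differ by $\sigma$, then $J_i\ge\sigma^2/4$.

(a) Write the masked gradient of $f_w(x_i)$ as $g_+-g_-$, where $g_\pm\ge0$ have disjoint supports. Moving a distance $\rho$ along $g_+$ increases output weights, and increases the scores of active units with $a_j>0$. The cross terms are nonnegative, so the output rises by at least $\rho\|g_+\|$. Moving a distance $\rho$ along $g_-$ increases only the scores of active units with $a_j<0$, so the output falls by $\rho\|g_-\|$. If either vector is zero, use the zero perturbation for it. We obtain $J_i\ge\rho^2\|g_+-g_-\|^2/4$, and averaging over $i$ proves (a).

(b) Write $h_j=h_j(x_i)$ and discard the units with $a_jh_j=0$. We may assume $D>0$. Let $b_j=h_j^2/(\ell a_j^2+h_j^2)$ and $\lambda\in[0,1]$. Multiply $a_j$ by $1\pm\lambda b_j$ and $z_j(x_i)$ by $1\pm\lambda(1-b_j)$, using the same sign in both. Spread the change in $z_j(x_i)$ equally over $\ell$ masked entries. The score stays nonnegative, and the squared norm of the change to unit $j$ is
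$$\frac{\lambda^2a_j^2h_j^2}{\ell a_j^2+h_j^2}\le\frac{\lambda^2|a_j|h_j}{2\sqrt\ell}.$$

Use the signs $\operatorname{sign}(a_j)$ for one perturbation and the opposite signs for another. The two outputs differ by exactly $2\lambda D$. Both perturbations are admissible when $\lambda^2=\min\{1,2\sqrt\ell\rho^2/D\}$. Hence $J_i\ge\min\{D^2,2\sqrt\ell\rho^2D\}$. Finally, $D^2\ge2\sqrt\ell\rho^2D-\ell\rho^4$. ∎

For the next lemma, call $\varphi\in\mathbb R^n$ a *feature with gate* $\Gamma\subseteq[n]$ if, for every $N>0$, some score $z$ satisfies $\max(z(x_i),0)=\varphi_i$ for all $i$ and $z(x_i)\le-N$ for all $i\notin\Gamma$. Every ReLU unit gives a feature with gate $[n]$. The *profile* of the feature is
$$\pi(t,v)=\tfrac1n\,|\{i\in\Gamma:x_{i,t}=v\}|.$$

**Lemma 3** (Upper bound on the objective). *Let $g=\sum_lb_l\varphi_l$ be a sum of at most $r<m$ features with profiles $\pi_l$, and let $q\ge k/m$. For any numbers $\zeta_l>0$, put*
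$$\omega_l=q\zeta_l+\sum_{t,v}(\pi_l(t,v)-\zeta_l)_+,\qquad\Psi=\frac{2m}{m-r}\sum_l|b_l|\,\|\varphi_l\|_S\sqrt{\omega_l}.$$
*Then some network of width $m$ equals $g$ on the sample and satisfies*
$$\sqrt{J}\le\|g-y\|_S+\rho\sqrt\Psi+\sqrt L\rho^2/2.$$

We call $|b_l|\|\varphi_l\|_S\sqrt{\omega_l}$ the *cost* of the $l$-th term. If $\alpha V\ge1$, the choice $q=2\alpha LV$ is allowed.

*Proof.* Discard zero terms. Define
$$s_l=\frac{|b_l|\|\varphi_l\|_S}{\sqrt{\omega_l}},\qquad\zeta=\frac{\sum_ls_l\zeta_l}{m-r},\qquad m_l=\Big\lceil\frac{s_l\zeta_l}\zeta\Big\rceil.$$
Then $\sum_lm_l\le m$. Represent the $l$-th term by $m_l$ identical units, each with output weight $\operatorname{sign}(b_l)\sqrt{s_l/m_l}$ and activation $|b_l|\varphi_l/\sqrt{s_lm_l}$. Choose their scores below $-\sqrt L\rho$ on the examples outside the gate. Give all remaining units an empty gate and scores below $-\sqrt L\rho$ on the whole sample.

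An admissible perturbation changes the vector of scores at $x_i$ by at most $\sqrt L$ times the norm of its embedding part. So no unit becomes active outside its gate. Since ReLU is 1-Lipschitz, Cauchy–Schwarz gives
$$|f_{w'}(x_i)-f_w(x_i)|\le\rho\sqrt{E_i}+\sqrt L\rho^2/2,\tag{6}$$
where
$$E_i=\sum_jh_j(x_i)^2+\sum_{j:\ i\text{ in the gate of }j}a_j^2\,\big|\{t:u_j(t,x_{i,t})\in M(w)\}\big|.$$

The first sum has sample mean $\sum_lb_l^2\|\varphi_l\|_S^2/s_l=\sum_ls_l\omega_l$. In the mean of the second sum, a masked entry $(t,v)$ of a unit of type $l$ contributes
$$\frac{s_l}{m_l}\pi_l(t,v)\le\zeta+\frac{s_l}{m_l}(\pi_l(t,v)-\zeta_l)_+.$$
There are at most $k\le qm$ masked entries, so these contributions total at most $\frac m{m-r}\sum_ls_l\omega_l$. Therefore $\frac1n\sum_iE_i\le\Psi$. Minkowski's inequality and (6) complete the proof. ∎

**Proof of Theorem 1.** Put $\eta=\alpha\varepsilon^2/10^4$, and take $G$ and $p_1$ from Lemma 1. Let $p\le p_1/2$ and $\Lambda=8/(\alpha p)$. Choose $C$ so that $V\ge1/\eta$ and $\Delta\le\eta\alpha p/9$. We work on the event (U1)–(U2).

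Since $R(\bar f_w)\le2$, we may assume that the minimum in (3) is below $2$. Lemma 2(a) then gives $\Phi\le16$.

*The clipped network generalizes.* The total Fisher information is at most $(d/k)\Phi\le16/\alpha$. By (1), it equals
$$\sum_j\mathbb E_S\big[h_j^2+La_j^2\mathbf 1\{h_j>0\}\big]\ \ge\ 2\sum_j|a_j|\,\mathbb E_Sh_j\ \ge\ 2p\sum_j|a_j|\tau_j.$$
Thus $\sum_j|a_j|\tau_j\le\Lambda$. Since $\min(h_j,\tau_j)=\int_0^{\tau_j}\mathbf 1\{z_j>\sigma\}\,d\sigma$, (U2) applies and gives $R(\bar f_w)\le R_S(\bar f_w)+\eta$. Also $P_S(G^c)\le2\eta$, and the loss of $\bar f_w$ is at most $2$. Hence
$$R(\bar f_w)\le R_S(f_w)+\mathbb E_S\big[\mathbf 1_G\,|f_w-\tilde f_w|\big]+5\eta.\tag{7}$$

*Clipping removes little.* Let $\Pi$ be the set of pairs $(i,j)$ with $x_i\in G$ and $h_j(x_i)>\tau_j$. For $\Pi'\subseteq\Pi$, write
$$\mu(\Pi')=\frac1n\sum_{(i,j)\in\Pi'}|a_j|h_j(x_i).$$
The middle term on the right of (7) is at most $\mu(\Pi)$.

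The threshold set $\{z_j>\tau_j\}$ has sample frequency below $p$, and so has probability below $2p\le p_1$. Let $Q_j$ be its trigger set from Lemma 1. Assign to each $(i,j)\in\Pi$ two coordinates: the output weight $a_j$, and one embedding entry $u_j(t,x_{i,t})$ with $(t,x_{i,t})\in Q_j$. The set $\Omega$ of all assigned coordinates satisfies
$$|\Omega|\le m(1+\eta LV)\le2\eta d\le k.$$
Write $F(\cdot)$ for the total Fisher information of a set of coordinates. By the definition of the mask, $F(\Omega)\le\Phi$.

Let $\Omega'_a$ and $\Omega'_u$ be the output and embedding coordinates assigned to $\Pi'$. Cauchy–Schwarz and (1) give
$$\mu(\Pi')\le\sqrt{F(\Omega'_a)\,F(\Omega'_u)}.\tag{8}$$
Taking $\Pi'=\Pi$ yields $\mu(\Pi)\le F(\Omega)/2\le\Phi/2$. This proves the first bound in (3).

For the second bound, consider the pairs whose two coordinates both lie in the mask. By Lemma 2(b) with $\ell=1$, they contribute at most $J/(2\rho^2)+\rho^2/2$.

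Every coordinate outside the mask has Fisher information at most $\Phi/k$, so $F(\Omega\setminus M(w))\le2\eta\Phi/\alpha$. Apply (8) once to the pairs whose output weight is outside the mask, and once to those whose embedding entry is outside it. We obtain
$$\mu(\Pi)\le\frac J{2\rho^2}+\frac{\rho^2}2+2\Phi\sqrt{2\eta/\alpha}.$$
Since $32\sqrt{2\eta/\alpha}+5\eta\le\varepsilon$, the theorem follows from (7). ∎

**Proof of Theorem 2.** Put $\varepsilon'=\varepsilon/32$ and $B'=B+1$. Fix $g\in\mathcal G_B$ with $R(g)\le\min\{1,R_B^*+\varepsilon'\}$. The residuals $e_i=y_i-g(x_i)$ satisfy $|e_i|\le B'$. We apply Lemma 3, with $q=2\alpha LV$, to $g$ plus features that fit these residuals.

Let $\xi\in(0,1)$ be a constant chosen below, and put $K=\exp((H+1)/\xi)$. Call $x$ *typical* if $P(x)\le K/V^L$. By (4), the atypical inputs have probability at most $\xi$.

*Step 1: shared features.* By Carathéodory's theorem in $\mathbb R^n$, on the sample $g$ is a combination of at most $n+1$ ReLU units bounded by one, with total absolute coefficient at most $B$. Give them gate $[n]$ and $\zeta_l=K/V$. They then share one value $\omega_l=\omega_0$.

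For each $(t,v)$, the contribution of typical examples to $\pi(t,v)$ has mean at most $K/V$ and variance at most $P_t(v)/n$. Therefore
$$\mathbb E\,\omega_0\le2\alpha LK+L\xi+L\sqrt{V/n}.$$
The total cost of these terms is at most $B\sqrt{\omega_0}$.

*Step 2: most residuals, in groups.* Put $b=\lfloor\xi V^2/(nLK)\rfloor$. For large $C$ we have $1\le b\le V$. Partition the first-position vocabulary into $\lceil V/b\rceil\le4nLK/(\xi V)$ blocks of size at most $b$. Assign each example to the block of its first token.

Call an example *clean* if no other example in its block agrees with it at any position $t\ge2$. Conditioning on the other examples shows that a given example is unclean with probability at most $\xi+nLKb/V^2\le2\xi$.

Let $\Gamma$ be any set of clean examples in one block. Then $\mathbf 1_\Gamma$ is a feature with gate $\Gamma$, as witnessed by the scores
$$1-N\,\mathbf 1\{x_1\notin\text{the block}\}-N\,\mathbf 1\{x_2\text{ is not the second token of a member of }\Gamma\}$$
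for large $N$. Its profile is at most $1/n$ at all positions $t\ge2$. With $\zeta_l=1/n$ we get $\omega_l\le(q+|\Gamma|)/n$. Its cost per unit coefficient is thus at most
$$\frac{\sqrt{|\Gamma|(|\Gamma|+q)}}n\le\frac{|\Gamma|+q/2}n.$$

In each block, write the positive and negative parts of the clean residuals as positive combinations of indicators of their upper level sets. This uses at most one feature per clean example. For each block and sign, the coefficients sum to at most $B'$. The total cost is at most
$$R_S(g)+\frac{B'q}n\cdot\frac{4nLK}{\xi V}=R_S(g)+\frac{8B'\alpha L^2K}\xi.$$

*Step 3: the other residuals.* Suppose example $i$ is unclean but not repeated. Then $\mathbf 1_{\{i\}}$ is a feature with gate $\{i\}$, using the scores $1-N|\{t:x_t\ne x_{i,t}\}|$. With $\zeta_l=1/(qn)$, fitting $e_i$ costs at most $B'\sqrt{L+1}/n\le B'L/n$. We leave the residuals of repeated examples unfitted.

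*Step 4: choice of constants.* We have used at most $r=2n+1$ features. Their total cost is at most $R(g)+Y$, where $Y\ge0$ and
$$\mathbb EY\le\frac{B'}{\sqrt n}+B\sqrt{2\alpha LK+L\xi+L\sqrt{V/n}}+\frac{8B'\alpha L^2K}\xi+2B'L\xi.$$
Choose first $\xi$, then $c\le\varepsilon'/\sqrt L$, and then $C$, so that $\mathbb EY\le\varepsilon'^2$ whenever $\alpha\le c$. Enlarge $C$ so that
$$\alpha V\ge1,\qquad \frac m{m-r}\le1+\varepsilon',\qquad B'^2\psi(C)\le\varepsilon'^3\rho^2.$$

By Markov's inequality, with probability at least $1-2\varepsilon'$ we have $Y\le\varepsilon'$ and the unfitted residuals have $\|\cdot\|_S$-norm at most $\varepsilon'\rho$. On this event, $\Psi/2\le(1+\varepsilon')(R(g)+\varepsilon')\le R_B^*+4\varepsilon'$ and $\sqrt\Psi\le2$. Lemma 3 gives
$$\frac{\inf J}{2\rho^2}\le\frac{(\sqrt\Psi+2\varepsilon')^2}2\le R_B^*+10\varepsilon'.$$

Every $\varepsilon$-minimizer therefore has $J/(2\rho^2)\le R_B^*+10\varepsilon'+\varepsilon/2<2$. In particular, $R_S(f_w)\le\sqrt J\le2\rho$. Enlarge $C$ once more so that Theorem 1 applies with accuracy and failure probability both equal to $\varepsilon'$. Then, with probability at least $1-3\varepsilon'$,
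$$R(\bar f_w)\le2\rho+R_B^*+10\varepsilon'+\frac\varepsilon2+\frac{\rho^2}2+\varepsilon'\le R_B^*+\varepsilon.$$

In the noiseless case, choose $g$ with $g(x)=y$. All residuals vanish, so only the features of Step 1 are needed and the upper bound on $n$ is never used. ∎

**Proof of Theorem 3.** (a) Take a network whose objective is within $\varepsilon\rho^2$ of the infimum over all widths. For each distinct training input $x$, make a copy of this network in which every entry $u_j(t,v)$ with $v\ne x_t$ is replaced by $-N$. Add the copies together, and pad with units whose scores equal $-N$ everywhere.

For large $N$, only the copy belonging to $x$ can be active at a training input $x$, even after a perturbation. At $x$, this copy responds to perturbations exactly as the original network does. Every $J_i$ is therefore unchanged, so the new network is an $\varepsilon$-minimizer at its width. All of its units vanish on unseen inputs. By (5), its test error is at least $1-\psi(C)$, which is at least $1-\varepsilon$ for large $C$.

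(b) Put $\kappa=2\sqrt L\rho^2$. The claim is trivial if $\kappa>1$, so assume $\kappa\le1$. For large $C$, with probability at least $1-\varepsilon$, the fraction of repeated examples is at most $\varepsilon\rho^2$ and (U1) holds with $\Delta\le\beta p/4$.

Fit each nonrepeated example $i$ by one unit with gate $\{i\}$, activation $L^{1/4}$ and output weight $y_iL^{-1/4}$. The estimate (6) gives $J_i\le(\sqrt\kappa+\kappa/4)^2\le\kappa(1+\sqrt\kappa)$. Repeated examples have $J_i=1$. Every $\varepsilon$-minimizer thus satisfies
$$J\le\kappa(1+\sqrt\kappa)+2\varepsilon\rho^2\le\kappa(1+\sqrt\kappa+\varepsilon)\le3\kappa.$$

Fix such a minimizer and let $D(x)=\sum_j|a_j|h_j(x)$. Lemma 2(b) with $\ell=L$ gives
$$\mathbb E_SD\le J/\kappa+\kappa/4\le1+\tfrac54\sqrt\kappa+\varepsilon.$$
Also $\mathbb E_S[yf_w]\ge1-\sqrt J\ge1-\sqrt{3\kappa}$. Subtracting, we bound the contribution of units whose sign disagrees with the label:
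$$2\sum_j|a_j|\,\mathbb E_S\big[h_j\mathbf 1\{ya_j<0\}\big]=\mathbb E_S[D-yf_w]\le3\sqrt\kappa+\varepsilon.\tag{9}$$

Let $a_j\neq0$ and $0\le\sigma<\tau_j$. The set $A=\{z_j>\sigma\}$ has $P_S(A)\ge p$, and so $P(A)\ge p/2$. By (U1),
$$P_S(A,\ ya_j<0)\ge\beta P(A)-\beta p/4\ge\beta P(A)/2.$$
Integrating over $\sigma$ and using (9), we get
$$\mathbb E|\bar f_w|\le\sum_j|a_j|\int_0^{\tau_j}P(z_j>\sigma)\,d\sigma\le\frac{3\sqrt\kappa+\varepsilon}\beta.$$
Finally, $R(\bar f_w)\ge1-\mathbb E|\bar f_w|$ and $3\sqrt\kappa\le5L^{1/4}\rho$. ∎

**Proof of Theorem 4.** With $\rho=1/8$, set $\gamma_2=\rho^4/4$ and $\gamma_1=\gamma_2\rho^4/256$. Replace each vertex by $V/N$ tokens. Draw $x$ by choosing a uniform edge of $E$ and then, independently, a uniform token for each endpoint. The divergence of this law from the uniform law is $\log(N^2/|E|)\le H$.

Call an example *clean* if no other example from the same matching agrees with it at either position. An example is unclean with probability at most $2n/(cTV)\le\rho^4/2$. So with probability at least $1/2$, the unclean fraction is at most $\rho^4$.

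For each matching and each label, let $\Gamma$ be the corresponding set of clean examples. We claim that $\mathbf 1_\Gamma$ is a feature with gate $\Gamma$.

Take a score $z^0$ that is positive on the matching and nonpositive on the rest of $E$. Lower the entry of each matched second vertex until $z^0$ vanishes on its matching edge. Now $z^0\le0$ on $E$, with strict inequality on every edge outside the matching whose second vertex is matched. Extend $z^0$ to tokens and consider
$$1+N'\big(z^0(x)-\mathbf 1\{x_2\text{ is not the second token of a member of }\Gamma\}\big).$$
This score equals $1$ on $\Gamma$. An example outside $\Gamma$ that shares a second token with a member of $\Gamma$ comes from another matching, by cleanness. Hence the score tends to $-\infty$ on all examples outside $\Gamma$ as $N'\to\infty$, which proves the claim.

Use these at most $2T$ features, with their labels as coefficients. Their gates are disjoint, so $\sum_l\|\varphi_l\|_S\le\sqrt{2T}$. Their profiles are at most $1/n$. Apply Lemma 3 with $r=2T$, $m=4T$, $q=4\alpha V$ and $\zeta_l=1/n$. Since $n\ge\gamma_2cTV/2$,
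$$\Psi\le4\sqrt{2Tq/n}\le16\sqrt{\alpha/(\gamma_2c)}\le\rho^2.$$
The unfitted labels have $\|\cdot\|_S$-norm at most $\rho^2$, so $R_S(f_w)\le\sqrt J\le3\rho^2$. The quantity in the theorem is therefore at most $8\rho^2=1/8$.

Every predictor has test error at least $1$ on fair labels. Theorem 1 with $\varepsilon=1/2$ and $\delta=1/4$ thus forces $n<C(V+\log4)$ for all large multiples $V$ of $N$. Letting $V\to\infty$ gives $C\ge\gamma_2cT$. ∎

### A.2 Details of the Examples

**A Behrend-type system.** Let $r\ge3$ and $b=r^r$. Identify $[N]$ with the grid $[(r+1)b]^r$. By the pigeonhole principle, some $T\ge b^{r-2}/r$ vectors $s\in[b]^r$ have the same Euclidean norm. For each of them, take the matching
$$\{(v,v+s):v\in[rb]^r\}.$$
These matchings are disjoint, and each has size $(rb)^r\ge N/e$. Distinct integer vectors of equal norm satisfy $\langle s,s'\rangle\le\|s\|^2-1$. So the threshold set $\{\langle s,x_2-x_1\rangle>\|s\|^2-\frac12\}$ cuts exactly the matching of $s$ out of their union.

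This is an $(N,T,1/e)$-system. Both $\log N$ and $\log T$ equal $(1+o(1))r^2\log r$, while $H=\log(eN/T)=O(r\log r)$. Taking $V=N$ in Theorem 4 gives failure at $n=V^{2-o(1)}$. Its last assertion gives $C\ge\exp(\Omega(H^2/\log H))$.

**Mixtures of $r$ product distributions.** Here Lemma 1 has a direct proof. Discard the components of weight below $\eta/(2r)$. In each remaining component and position, discard the tokens of probability below $\eta/(2LV)$. Let $G$ be the union of the resulting product sets, so that $P(G)\ge1-\eta$.

Given a score, let $Q$ contain, for each retained component and each position, the $\lfloor\eta V/r\rfloor$ retained tokens with the largest entries, or all of them if there are fewer. Suppose $x\in A\cap G$ avoids $Q$, and take a component whose product set contains $x$. At each position $t$, more than $\eta V/r$ of its retained tokens have entries at least that of $x_t$. Their product lies in $A$, so
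$$P(A)\ge p_1:=\frac\eta{2r}\Big(\frac{\eta^2}{2Lr}\Big)^L.$$
The proof of Theorem 1 then works with $p=p_1/2$ and $C=O(L/(\eta\alpha p)^2)$.

**The parity example of Section 6.1.** The target is a signed sum of four indicators of product sets. Use them as features, each with gate equal to its support in the sample. Take $q=k/m$ and $\zeta_l=1/(2V)$ in Lemma 3.

Each profile entry has mean and $n$ times variance at most $1/(2V)$, so $\mathbb E\sum_{t,v}(\pi_l(t,v)-\zeta_l)_+=O(\sqrt{V/n})$. As $V$, $n/V$ and $m$ grow, $\omega_l\to\alpha$ and $\|\varphi_l\|_S\to1/2$ in probability. Hence $\Psi/2\to2\sqrt\alpha$. Lemma 3 and Theorem 1, with a sufficiently small fixed $p$, give the stated bound.
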